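\documentclass{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xss}{x_{\mathrm{ss}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\title{Friedkin-Johnsen Model With\\ Non-Uniform Diminishing Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ballotta, V\'ek\'assy, Gil, and Yemini proved that the Friedkin-Johnsen (FJ) model with one time-varying competition parameter, shared by all agents, reaches the nominal (DeGroot) consensus exactly when that parameter vanishes.
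We remove the assumption that the parameter is shared.
On any fixed strongly connected digraph with positive self-weights, we determine all agent-dependent schedules that reach the nominal consensus for all weights and initial states.
A non-summable schedule does so if and only if it vanishes and the agents accumulate asymptotically equal competition over all late time windows.
A summable schedule does so if and only if it is exactly uniform, apart from steps erased by a simultaneous reset of all agents.
Every other schedule fails for almost all weights and initial states.
For non-summable schedules, we also determine the asymptotic distance from any consensus value up to network-dependent factors, allowing time-varying weights that mix uniformly.
These results let agents choose their parameters independently around a common non-summable reference.
\end{abstract}

\section{Introduction}

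Two linear models of opinion formation have become standard tools in networked control.
In the model of DeGroot~\cite{degroot}, agents repeatedly average the states of their neighbors and agree on a weighted mean of the initial states, called the nominal consensus.
In the Friedkin-Johnsen (FJ) model~\cite{fj}, each agent also gives some weight, called stubbornness or competition, to its own initial state.
Competition limits the influence of misbehaving agents~\cite{compcoll} at the price of persistent disagreement, and trust-based resilient protocols let it decay so that agreement is restored~\cite{acc,boost}.

Such protocols should return the nominal value when nobody misbehaves.
Ballotta, V\'ek\'assy, Gil, and Yemini~\cite[Thm.~1]{source} proved that, if all agents use the same parameter and do not start in agreement, this happens exactly when the parameter tends to zero.
In that case the protocol is Halpern's iteration~\cite{halpern} for a linear map.
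They also constructed a vanishing non-uniform schedule that misses the nominal value, and asked how agents could pick their parameters independently while retaining guarantees on the limit.

Other work covers special non-uniform schedules or different questions.
Semonsen \emph{et al.}~\cite{semonsen} study undirected networks where fixed individual stubbornness competes with one common, growing peer pressure, and identify a stubbornness-weighted average as the limit.
Griffin~\cite{griffin} showed that this conclusion needs a further hypothesis and gave a sufficient one.
The stability criteria for time-varying FJ models in~\cite{proskurnikov,abedinzadeh} rely on stubbornness that keeps returning above a positive level.
Iba~\cite{iba} treats products of converging substochastic matrices, with survival probabilities and conditioned chains as the goal.
To our knowledge, no necessary and sufficient condition for the nominal consensus is available beyond the uniform case.

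\subsubsection*{Contribution}
We make three contributions.
First, in the network setting of~\cite{source}, Theorem~\ref{thm:main} characterizes all schedules that reach the nominal consensus for all weights and initial states, and shows that the remaining ones fail almost everywhere.
It assumes no monotonicity or regularity of the schedule, and the criterion does not depend on the graph.
Its most delicate part is that summable schedules tolerate no heterogeneity, except for steps erased by a reset (Theorem~\ref{thm:rigid}).
Second, for non-summable schedules and uniformly mixing time-varying weights, Theorem~\ref{thm:error} bounds the asymptotic error of each trajectory from both sides.
This leads to a design rule that answers the question raised in~\cite{source}.
Third, for fixed weights we bound the convergence rate, and we show that unequal clock offsets slow the harmonic schedule from $O(1/t)$ to $\Theta(\log t/t)$.

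\section{Setup}

\subsection{Notation and Mathematical Preliminaries}
Superscripts $i,j$ index the entries of a vector, $\one$ is the all-ones vector, and $e_i$ is the $i$th coordinate vector.
We write $y\not\parallel\one$ if the entries of $y$ are not all equal, and set $\osc(y)\doteq\max_i y^i-\min_i y^i$.
The symbol $\norm{\cdot}$ stands for the maximum norm and the matrix norm it induces.
Inequalities between vectors or matrices are entrywise, and empty products equal one (or the identity).
Stochastic matrices are row-stochastic.
The Perron vector of a primitive stochastic matrix $W$ is the positive vector $v$ with $v^\top W=v^\top$ and $v^\top\one=1$.

\subsection{System Model}
There are $N\ge2$ agents on a strongly connected digraph $\cG$ with edge set $\mathcal E$.
An edge $(i,j)$, $i\neq j$, means that $i$ receives the state of $j$.
As in~\cite{source}, the admissible weights are the stochastic matrices $W$ with $W_{ij}>0$ exactly when $(i,j)\in\mathcal E$ or $i=j$.
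They are primitive, and we call their set $\cW$.
The off-diagonal entries identify $\cW$ with an open convex subset of $\R^{\mathcal E}$, which we equip with Lebesgue measure.
Given $W\in\cW$ and an initial state $x_0\in\R^N$, the nominal consensus value is $\xss\doteq v^\top x_0$.

\subsection{FJ Model With Non-Uniform Time-Varying Competition}
A \emph{schedule} is any sequence of vectors $\lambda_t\in[0,1]^N$, $t\ge0$.
With $\Lambda_t\doteq\diag(\lambda_t)$ and $A_t\doteq I-\Lambda_t$, the protocol is
\begin{equation}\label{eq:fj}\tag{FJ}
x_{t+1}=A_tWx_t+\Lambda_tx_0 .
\end{equation}
We measure the competition of agent $i$ over a window by
\begin{equation}
S^i_{s,t}\doteq1+\sum_{k=s}^t\lambda^i_k .
\end{equation}

\begin{defn}
A schedule is \emph{vanishing} if $\lambda_t\to0$, and \emph{summable} if $\sum_t\norm{\lambda_t}<\infty$.
It is \emph{balanced} if
\begin{equation}\label{eq:balanced}
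\lim_{s\to\infty}\,\sup_{t\ge s}\left|\frac{S^i_{s,t}}{S^j_{s,t}}-1\right|=0\qquad\forall\, i,j .
\end{equation}
A \emph{reset} is a time $T$ with $\lambda_T=\one$.
A schedule is \emph{uniform up to a reset} if each time $t$ with $\lambda_t\not\parallel\one$ is followed by some reset $T>t$.
\end{defn}

A reset gives $x_{T+1}=x_0$ and thus erases the past.
For a schedule without resets, the last notion says that all agents use the same parameter at all times.

Some of our results hold for the more general recursion
\begin{equation}\label{eq:tv}
x_{t+1}=A_tW_tx_t+\Lambda_tx_0
\end{equation}
under the following condition.

\begin{ass}[Uniform mixing]\label{ass:mix}
The matrices $W_t$ are stochastic, and there are an integer $B\ge1$ and $\beta>0$ such that every entry of $W_{t+B-1}\cdots W_t$ is at least $\beta$, for all $t\ge0$.
\end{ass}

A constant sequence $W_t\equiv W\in\cW$ satisfies Assumption~\ref{ass:mix}.
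So do switching networks that are jointly strongly connected over windows of fixed length, if self-weights and nonzero weights are bounded away from zero.
Under the assumption, $W_{t-1}\cdots W_s\to\one v_s^\top$ as $t\to\infty$, where the stochastic vectors $v_s$ satisfy
\begin{equation}\label{eq:abs}
v_s\ge\beta\one,\qquad v_{s+1}^\top W_s=v_s^\top .
\end{equation}
These are the classical absolute probability vectors~\cite{seneta}; the argument is recalled in Appendix~\ref{app:osc}.
If a stochastic vector $v$ satisfies $v^\top W_t=v^\top$ for all $t$, then $v_s\equiv v$.
We put
\begin{equation}
\begin{aligned}
\mu_t&\doteq v_{t+1}^\top\lambda_t, &\pi_s^t&\doteq\textstyle\prod_{k=s}^t(1-\mu_k),\\
\gamma_k&\doteq(1-\beta)^{\lfloor k/B\rfloor}, &\kappa&\doteq\textstyle\sum_{k\ge0}\gamma_k=B/\beta ,
\end{aligned}
\end{equation}
and note that $\beta\norm{\lambda_t}\le\mu_t\le\norm{\lambda_t}$.

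\section{Convergence Analysis}

Section~\ref{sec:main} states the characterization.
Section~\ref{sec:nonsum} treats non-summable schedules in more detail, Section~\ref{sec:rate} addresses the speed of convergence, and Section~\ref{sec:sum} deals with summable schedules.

\subsection{Convergence to Consensus}\label{sec:main}

A standard contraction estimate shows that vanishing competition always brings the agents together.

\begin{lemma}\label{lem:osc}
Under Assumption~\ref{ass:mix}, every solution of~\eqref{eq:tv} satisfies
\begin{equation}\label{eq:osc}
\osc(x_t)\le\Big(\gamma_t+2\sum_{k=0}^{t-1}\gamma_{t-1-k}\norm{\lambda_k}\Big)\osc(x_0).
\end{equation}
In particular, $\osc(x_t)\to0$ if the schedule is vanishing.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

The common value of the agents may still drift forever or settle at the wrong point.
Our main result says exactly when neither happens.

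\begin{thm}[Schedules that achieve the nominal consensus]\label{thm:main}
Let $\cG$ be strongly connected with $N\ge2$, and fix any schedule.
For protocol~\eqref{eq:fj}, the following are equivalent:
\begin{enumerate}
\item $x_t\to\xss\one$ for all $(W,x_0)\in\cW\times\R^N$;
\item $x_t\to\xss\one$ for all $(W,x_0)$ in a subset of $\cW\times\R^N$ of positive Lebesgue measure;
\item the schedule is either
\begin{enumerate}
\item[(a)] non-summable, vanishing, and balanced, or
\item[(b)] summable and uniform up to a reset.
\end{enumerate}
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For a uniform schedule, condition 3) reduces to $\lambda_t\to0$, which is the criterion of~\cite[Thm.~1]{source}.
Summability plays no role there, but it is decisive once the agents differ.
Non-summable competition keeps injecting the initial states, so early imbalances are forgotten and only late windows matter.
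Summable schedules are always balanced, yet they retain the effect of early imbalances.

\subsection{Non-Summable Competition}\label{sec:nonsum}

Here we can analyze each trajectory separately, for any target value $c\in\R$ and with time-varying weights.
Define
\begin{align}
R(c)&\doteq\limsup_{t\to\infty}\norm{\Lambda_t(x_0-c\one)},\\
D(c)&\doteq\limsup_{s\to\infty}\,\sup_{t\ge s}\frac{\big|\sum_{k=s}^tv_{k+1}^\top\Lambda_k(x_0-c\one)\big|}{1+\sum_{k=s}^t\mu_k}.
\end{align}
The first quantity measures how hard a single agent pulls away from $c$ in one step.
The second measures the net pull of the whole network over a window.

\begin{thm}[Asymptotic error]\label{thm:error}
Let Assumption~\ref{ass:mix} hold and let the schedule be non-summable.
For all $x_0\in\R^N$ and $c\in\R$, the error $E(c)\doteq\limsup_{t\to\infty}\norm{x_t-c\one}$ of~\eqref{eq:tv} satisfies
\begin{equation}\label{eq:error}
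\tfrac12\max\{R(c),D(c)\}\le E(c)\le8\kappa\big(D(c)+\kappa R(c)\big).
\end{equation}
Hence $x_t\to c\one$ if and only if $R(c)=D(c)=0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

The schedule in Theorem~\ref{thm:error} need not vanish.
If it is uniform and $x_0\not\parallel\one$, then $R(c)=0$ forces it to vanish, which recovers the single-trajectory necessity statement of~\cite[Thm.~1]{source}.
The requirement $D(c)=0$ is of Kushner--Clark type.
Such conditions are known to be necessary and sufficient in stochastic approximation with a scalar gain~\cite{wang}, and Step~1 of our upper bound is a quantitative instance of that fact.
The additional work lies in passing to a network whose gains are unrelated to each other.

\begin{cor}\label{cor:balanced}
Let Assumption~\ref{ass:mix} hold, let $v^\top W_t=v^\top$ for all $t$ and some stochastic vector $v$, and let the schedule be non-summable.
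Then~\eqref{eq:tv} converges to $(v^\top x_0)\one$ for every $x_0$ if and only if the schedule is vanishing and balanced.
\end{cor}

\begin{cor}[Independent design]\label{cor:design}
Let the weights be as in Corollary~\ref{cor:balanced}, and let $\ell_t\ge0$ with $\sum_t\ell_t=\infty$.
Suppose that each agent picks parameters in $[0,1]$ that tend to zero and have the form
\begin{equation}\label{eq:design}
\lambda^i_t=(1+\epsilon^i_t)\ell_t+r^i_t ,
\end{equation}
where $\epsilon^i_t\to0$ and $\sum_tr^i_t$ converges, possibly conditionally.
Then $x_t\to(v^\top x_0)\one$ for every $x_0$.
\end{cor}
\begin{proof}
See Appendix~\ref{app:cor} for both corollaries.
\end{proof}

The corollaries cover every fixed $W\in\cW$, as well as doubly stochastic switching weights that satisfy Assumption~\ref{ass:mix}.
The agents need no knowledge of the network and share only the reference $\ell_t$.
With $\ell_t=1/(t+2)$, for instance, each of them may privately adopt any of these rules.
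\begin{itemize}
\item Use arbitrary parameters for an arbitrary finite time, then switch to $1/(t+\tau_i)$ with any offset $\tau_i\ge1$.
\item Draw $\lambda^i_t\in[0,2\ell_t]$ with mean $\ell_t$, independently over time. The variances are summable, so $\sum_t(\lambda^i_t-\ell_t)$ converges almost surely.
\item Compete only on a set of times of density $\nu_i>0$, using the value $1/q$ on the $q$th occasion. Then $\sum_t(\lambda^i_t-\ell_t)=1+\log\nu_i$. The idea of such local counters comes from asynchronous stochastic approximation~\cite{borkar}.
\end{itemize}

\begin{rem}[Other consensus values]
Let $W$ be fixed and primitive, and let $\lambda^i_t=(\theta^i+o(1))\ell_t$, where $\theta\ge0$ is nonzero and $\ell_t\ge0$ is vanishing and non-summable.
For $c=\sum_iv^i\theta^ix_0^i/\sum_iv^i\theta^i$ we have $v^\top\Lambda_t(x_0-c\one)=o(\mu_t)$, so Theorem~\ref{thm:error} gives $x_t\to c\one$.
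The weighted average in~\cite{semonsen,griffin} corresponds to $v^i$ proportional to the degree of $i$ and $\theta^i$ equal to its stubbornness divided by its degree.
\end{rem}

\subsection{Convergence Rate}\label{sec:rate}

For protocol~\eqref{eq:fj}, consider the worst-case relative error
\begin{equation}
\rho(t)\doteq\sup_{x_0\not\parallel\one}\frac{\norm{x_t-\xss\one}}{\osc(x_0)} .
\end{equation}
Up to factors depending on $N$, this is the quantity studied in~\cite{source} for uniform schedules and doubly stochastic weights.
The next bounds need neither restriction.

\begin{prop}\label{prop:rate}
For every $W\in\cW$, every schedule, and every $t\ge0$, we have $\rho(t)+\rho(t+1)\ge\beta\norm{\lambda_t}$ and
\begin{equation}\label{eq:rate}
\rho(t)\le\gamma_t+2\sum_{k=0}^{t-1}\gamma_{t-1-k}\norm{\lambda_k}+\sum_{k=0}^{t-1}\pi_{k+1}^{t-1}\osc(\lambda_k).
\end{equation}
\end{prop}
\begin{proof}
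See Appendix~\ref{app:rate}.
\end{proof}

The last sum in~\eqref{eq:rate} is the cost of heterogeneity and is zero for uniform schedules.
In Example~\ref{ex:offset} it dominates the other terms and gives the exact order of $\rho(t)$.

\subsection{Summable Competition: A Negative Result}\label{sec:sum}

For given $W$ and $x_0\not\parallel\one$, \cite[Prop.~3]{source} builds one finitely supported schedule that misses the nominal value.
One might hope that a careful non-uniform schedule could cancel early imbalances with later ones, since infinitely many parameters are available.
Such a cancellation can work only on a null set of weights.

\begin{thm}[Rigidity of summable schedules]\label{thm:rigid}
Let the schedule be summable.
For each $W\in\cW$ there is a vector $\hat v(W)$ such that~\eqref{eq:fj} converges to $(\hat v(W)^\top x_0)\one$ for all $x_0$.
If the schedule is uniform up to a reset, then $\hat v(W)$ is the Perron vector of $W$ for every $W\in\cW$.
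Otherwise, the two vectors differ for almost every $W\in\cW$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

The proof uses analyticity and continuity to reduce to weights with a single active edge.
Each edge then yields a convolution equation for a ratio of tail products of the two schedules involved.
Around a closed walk these ratios multiply to one, and the inequality of arithmetic and geometric means forces all of them to be eventually equal to one.

As a consequence, exponential schedules $\lambda^i_t=\alpha_iq_i^t$ with $\alpha_i,q_i\in(0,1)$ miss the nominal value almost everywhere unless all agents use the same pair $(\alpha_i,q_i)$.
By Corollary~\ref{cor:design}, replacing them with $\max\{\alpha_iq_i^t,1/(t+2)\}$ removes the bias.

\section{Examples}

We illustrate the results with three cases that can be worked out by hand.

\begin{ex}[Equal totals do not suffice]
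Let $N=2$ and split time into consecutive blocks of lengths $q=1,2,\dots$.
During block $q$ one agent uses the parameter $1/q$ and the other uses zero, with roles alternating between blocks.
The schedule vanishes, and the total competition of the two agents never differs by more than one.
However, taking single blocks as windows gives $D(c)\ge v^i|x_0^i-c|/(1+v^i)$ for $i=1,2$.
If $x^1_0\ne x^2_0$, then $D(c)>0$ for every $c$.
By Theorem~\ref{thm:error} and Lemma~\ref{lem:osc}, the disagreement tends to zero but $x_t$ has no limit.
\end{ex}

\begin{ex}[Exceptional weights exist]
Let $N=2$, $\lambda_0=(\frac12,0)^\top$, $\lambda_1=(0,\frac25)^\top$, and $\lambda_t=0$ afterwards.
Take $W=\one v^\top$ with $v=(\nu,1-\nu)^\top$ and $0<\nu<1$.
From $x_0=e_1$, the agents converge to
\[
\frac{\nu(3-\nu)(3+2\nu)}{10}=\xss+\frac{\nu(1-\nu)(2\nu-1)}{10}.
\]
For $\nu=\frac12$ the nominal value is reached from $e_1$ and from $\one$, hence from every initial state.
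Thus ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:rigid}.
\end{ex}

\begin{ex}[Clock offsets cost a logarithm]\label{ex:offset}
Let $W\in\cW$ and $\lambda^i_t=1/(t+\tau_i)$ with $\tau_i\ge1$.
If the offsets are equal, \eqref{eq:rate} gives $\rho(t)=O(1/t)$.
In general, $\osc(\lambda_k)=O((k+1)^{-2})$ and $\pi_{k+1}^{t-1}=O((k+1)/t)$, so $\rho(t)=O(\log t/t)$.

To see that this order is attained, put $\bar\tau=\sum_iv^i\tau_i$, $\chi=\sum_iv^i(\tau_i-\bar\tau)x_0^i$, and $b_t=v^\top x_t-\xss$.
We have $\mu_t=1/t+O(t^{-2})$ and $\lambda^i_t-\mu_t=-(\tau_i-\bar\tau)/t^2+O(t^{-3})$.
Since $v^\top(\Lambda_t-\mu_tI)\one=0$ and $\osc(x_t)=O(1/t)$, identity~\eqref{eq:bias} below becomes $b_{t+1}=(1-\mu_t)b_t-\chi/t^2+O(t^{-3})$.
Using $b_t=O(\log t/t)$, we get
\[
(t+1)b_{t+1}-tb_t=-\chi/t+O(t^{-2}\log t).
\]
Summation yields
\[
x_t=\Big(\xss-\chi\,\frac{\log t}{t}\Big)\one+O(1/t).
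\]
Unless all offsets coincide, $\chi\ne0$ for some $x_0$, and therefore $\rho(t)=\Theta(\log t/t)$.
\end{ex}

\section{Conclusion}

On strongly connected digraphs with positive self-weights, we have identified all competition schedules under which the FJ model reaches the nominal consensus regardless of weights and initial states.
Non-summable schedules must vanish and be balanced, which leaves the agents considerable freedom.
Summable ones must be uniform up to a reset.
We have not classified the summable schedules that work on a prescribed null family of weights, such as the symmetric ones, and we have not considered adversaries.

\appendices

\section{Proof of Lemma~\ref{lem:osc}}\label{app:osc}

A stochastic matrix does not increase the largest entry of a vector or decrease the smallest.
If all its entries are at least $\beta$, it equals $\beta\one e_1^\top+(1-\beta)M$ with $M$ stochastic, so it shrinks $\osc$ by the factor $1-\beta$ or more.
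Hence
\[
\osc(W_{t-1}\cdots W_sy)\le\gamma_{t-s}\osc(y).
\]
It follows that $W_{t-1}\cdots W_s$ converges to a matrix $\one v_s^\top$.
Its entries are at least $\beta$ for $t\ge s+B$, and factoring out $W_s$ on the right completes the proof of~\eqref{eq:abs}.

If $y_{t+1}=\theta_tW_ty_t+\zeta_t$ with scalars $\theta_t\in[0,1]$, unrolling the recursion gives
\begin{equation}\label{eq:iss}
\osc(y_t)\le\gamma_t\osc(y_0)+\sum_{k=0}^{t-1}\gamma_{t-1-k}\osc(\zeta_k),
\end{equation}
and therefore
\begin{equation}\label{eq:iss2}
\limsup_{t\to\infty}\osc(y_t)\le\kappa\limsup_{t\to\infty}\osc(\zeta_t).
\end{equation}
Write~\eqref{eq:tv} as $x_{t+1}=W_tx_t+\Lambda_t(x_0-W_tx_t)$.
All states stay in $[\min_ix^i_0,\max_ix^i_0]$, so $\norm{x_0-W_tx_t}\le\osc(x_0)$.
The last term of the recursion thus has oscillation at most $2\norm{\lambda_t}\osc(x_0)$, and \eqref{eq:iss}--\eqref{eq:iss2} prove the lemma.

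\section{Proof of Theorem~\ref{thm:error}}\label{app:error}

The sequence $x_t-c\one$ also solves~\eqref{eq:tv}, so we assume $c=0$ and omit the argument of $R$, $D$, and $E$.
Let $g_t\doteq v_{t+1}^\top\Lambda_tx_0$.
Since $|g_t|\le\mu_t\norm{x_0}$, the quantity $D$ is finite.

\subsubsection*{Lower bound}
The identity $\Lambda_tx_0=x_{t+1}-A_tW_tx_t$ gives $R\le2E$.
Multiplying it by $v_{t+1}^\top$ and using~\eqref{eq:abs}, we obtain
\[
g_t=v_{t+1}^\top x_{t+1}-v_t^\top x_t+v_{t+1}^\top\Lambda_tW_tx_t .
\]
Thus $|\sum_{k=s}^tg_k|\le(2+\sum_{k=s}^t\mu_k)\sup_{k\ge s}\norm{x_k}$, and $D\le2E$.

\subsubsection*{Upper bound}
We compare $x_t$ with the sequence
\[
\xi_{t+1}=(1-\mu_t)W_t\xi_t+\Lambda_tx_0,\qquad\xi_0=x_0 .
\]

\emph{Step 1: the size of $\xi_t$.}
The mean $z_t\doteq v_t^\top\xi_t$ obeys $z_{t+1}=(1-\mu_t)z_t+g_t$, so for $t\ge s$
\[
z_{t+1}=\pi_s^tz_s+\sum_{l=s}^t\pi_{l+1}^tg_l .
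\]
Given $\epsilon>0$, choose $s$ such that
\[
\Big|\sum_{l=k}^tg_l\Big|\le(D+\epsilon)\Big(1+\sum_{l=k}^t\mu_l\Big)\qquad\forall\,t\ge k\ge s .
\]
Put $\omega_s=\pi_{s+1}^t$ and $\omega_k=\pi_{k+1}^t-\pi_k^t$ for $s<k\le t$.
These numbers are nonnegative and satisfy $\sum_{k=s}^l\omega_k=\pi_{l+1}^t$, so their total is one.
Exchanging the order of summation twice,
\begin{align*}
\Big|\sum_{l=s}^t\pi_{l+1}^tg_l\Big|&=\Big|\sum_{k=s}^t\omega_k\sum_{l=k}^tg_l\Big|\\
&\le(D+\epsilon)\Big(1+\sum_{l=s}^t\pi_{l+1}^t\mu_l\Big)\le2(D+\epsilon),
\end{align*}
because the last sum telescopes to $1-\pi_s^t$.
Non-summability gives $\pi_s^t\to0$ as $t\to\infty$, whence $\limsup_t|z_t|\le2D$.
By~\eqref{eq:iss2}, $\limsup_t\osc(\xi_t)\le2\kappa R$.
Therefore
\begin{equation}\label{eq:X}
X\doteq\limsup_{t\to\infty}\norm{\xi_t}\le2D+2\kappa R .
\end{equation}

\emph{Step 2: a bound on the transition matrices.}
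Let $\Phi(t,k)\doteq A_{t-1}W_{t-1}\cdots A_kW_k$, with $\Phi(t,t)=I$.
Fix an agent $i$ and let $\sigma_{t,k}$ be the $i$th entry of $\Phi(t,k)\one$.
It lies in $[0,1]$ and is nondecreasing in $k\le t$.
By Assumption~\ref{ass:mix},
\begin{align*}
\Phi(k+B+1,k)\one&\le W_{k+B}\cdots W_{k+1}(\one-\lambda_k)\\
&\le(1-\beta\norm{\lambda_k})\one .
\end{align*}
For $k+B+1\le t$ this implies
\[
\beta\norm{\lambda_k}\sigma_{t,k+1}\le\beta\norm{\lambda_k}\sigma_{t,k+B+1}\le\sigma_{t,k+B+1}-\sigma_{t,k}.
\]
The right-hand sides telescope along residue classes modulo $B+1$, so they sum to at most $B+1$.
At most $B$ indices $k<t$ remain, and hence
\begin{equation}\label{eq:green}
\sum_{k=0}^{t-1}\norm{\lambda_k}\sigma_{t,k+1}\le\frac{B+1}{\beta}+B\le3\kappa .
\end{equation}
By monotonicity, $\sigma_{t,k+1}\sum_{l=k}^{t-1}\norm{\lambda_l}\le3\kappa$.
Thus $\sigma_{t,k+1}\to0$ as $t\to\infty$ for each fixed $k$.

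\emph{Step 3: comparison.}
The difference $d_t\doteq x_t-\xi_t$ satisfies $d_0=0$ and
\[
d_{t+1}=A_tW_td_t+(\mu_tI-\Lambda_t)W_t\xi_t .
\]
As $\norm{\mu_tI-\Lambda_t}\le\norm{\lambda_t}$ and $\Phi\ge0$, we have
\[
|d_t^i|\le\sum_{k=0}^{t-1}\sigma_{t,k+1}\norm{\lambda_k}\norm{\xi_k}.
\]
By Step~2, any fixed number of initial terms tends to zero, and~\eqref{eq:green} controls the others.
This yields $\limsup_t\norm{d_t}\le3\kappa X$.
So $E\le(1+3\kappa)X\le4\kappa X$, and~\eqref{eq:X} concludes the proof.

\section{Proofs of Corollaries~\ref{cor:balanced} and~\ref{cor:design}}\label{app:cor}

For Corollary~\ref{cor:balanced}, by linearity it suffices to consider $x_0=e_i$ and $c=v^i$ for each $i$.
No entry of $e_i-v^i\one$ is zero, so $R(c)=0$ if and only if the schedule is vanishing.
Let
\[
\bar S_{s,t}\doteq\sum_jv^jS^j_{s,t}=1+\sum_{k=s}^t\mu_k .
\]
Since $v^\top\Lambda_k(e_i-v^i\one)=v^i(\lambda^i_k-\mu_k)$, the ratio that defines $D(c)$ equals $v^i|S^i_{s,t}/\bar S_{s,t}-1|$.
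Hence $D(c)=0$ for all $i$ exactly when every $S^i_{s,t}/\bar S_{s,t}$ tends to one as $s\to\infty$, uniformly in $t\ge s$.
This is equivalent to~\eqref{eq:balanced}, because $\bar S_{s,t}$ is a convex combination of the $S^j_{s,t}$.
Theorem~\ref{thm:error} gives the claim.

For Corollary~\ref{cor:design}, \eqref{eq:design} implies
\[
\left|\frac{S^i_{s,t}}{1+\sum_{k=s}^t\ell_k}-1\right|\le\sup_{k\ge s}|\epsilon^i_k|+\Big|\sum_{k=s}^tr^i_k\Big| .
\]
The right-hand side tends to zero as $s\to\infty$, uniformly in $t\ge s$.
The schedule is therefore balanced and non-summable, and Corollary~\ref{cor:balanced} applies.

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Take $x_0=e_i$ in
\[
\Lambda_t(x_0-\xss\one)=(x_{t+1}-\xss\one)-A_tW(x_t-\xss\one).
\]
Every entry of $e_i-v^i\one$ has modulus at least $\beta$, which proves the lower bound.

For the upper bound, let $b_t\doteq v^\top x_t-\xss$, so that $b_0=0$ and $v^\top(x_0-Wx_t)=-b_t$.
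From $b_{t+1}=b_t+v^\top\Lambda_t(x_0-Wx_t)$ we get
\begin{equation}\label{eq:bias}
b_{t+1}=(1-\mu_t)b_t+v^\top(\Lambda_t-\mu_tI)(x_0-Wx_t).
\end{equation}
The last term has modulus at most $\osc(\lambda_t)\osc(x_0)$, so $|b_t|\le\osc(x_0)\sum_{k<t}\pi_{k+1}^{t-1}\osc(\lambda_k)$.
Now~\eqref{eq:rate} follows from $\norm{x_t-\xss\one}\le\osc(x_t)+|b_t|$ and~\eqref{eq:osc}.

\section{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\subsubsection*{Step 1 (the limit as a function of the weights)}
Let $\cG'$ be $\cG$ with all edges reversed, and let $\cW'$ be its set of admissible weights.
For $W\in\cW$, put $V\doteq\diag(v)$ and consider the time reversal $P\doteq V^{-1}W^\top V$.
It belongs to $\cW'$ and has Perron vector $v$.
The same construction maps $P$ back to $W$, so $W\mapsto P$ is a bijection from $\cW$ onto $\cW'$.
This map is real analytic, because $v=(I-W^\top+\one\one^\top)^{-1}\one$.

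For $k\le t$, define the following polynomial functions of $P$:
\begin{align*}
u_{k,t}&\doteq(PA_k)(PA_{k+1})\cdots(PA_{t-1})\one,\\
F_t(P)&\doteq u_{0,t}+\sum_{k=0}^{t-1}\Lambda_ku_{k+1,t}.
\end{align*}
With $\Phi$ as in Appendix~\ref{app:error} and $W_t\equiv W$, we have $x_t=\big(\Phi(t,0)+\sum_{k<t}\Phi(t,k+1)\Lambda_k\big)x_0$.
Since $W^\top V=VP$ and diagonal matrices commute, $\Phi(t,k)^\top v=Vu_{k,t}$.
Consequently,
\begin{equation}\label{eq:mean}
v^\top x_t=x_0^\top VF_t(P).
\end{equation}

For $C\ge1$, let $\mathcal P_C$ be the set of complex matrices with $P\one=\one$ and $\norm{P^l}\le C$ for all $l\ge0$.
Let $\Sigma\doteq\sum_t\norm{\lambda_t}$.
When each $A_l=I-\Lambda_l$ in $(PA_k)\cdots(PA_{t-1})$ is expanded, a term with $m$ factors $\Lambda_l$ contains at most $m+1$ powers of $P$.
On $\mathcal P_C$ the product therefore has norm at most
\[
C\prod_l(1+C\norm{\lambda_l})\le C\exp(C\Sigma)\doteq C' .
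\]
As $PA_t\one-\one=-P\lambda_t$, it follows that
\begin{gather}
\norm{u_{k,t+1}-u_{k,t}}\le CC'\norm{\lambda_t},\label{eq:cauchy}\\
\norm{F_{t+1}(P)-F_t(P)}\le\big(1+CC'(1+\Sigma)\big)\norm{\lambda_t}.\notag
\end{gather}
So $F_t$ converges uniformly on every $\mathcal P_C$ to a function $F$.
By~\eqref{eq:mean} and Lemma~\ref{lem:osc}, the first claim of the theorem holds with $\hat v(W)=VF(P)$.
In particular, $\hat v(W)=v$ if and only if $F(P)=\one$.

Suppose that the schedule is uniform up to a reset.
By summability there are finitely many resets.
Let $t_0$ be the time following the last one, or $t_0=0$ if there is none.
Then $x_{t_0}=x_0$, and $\Lambda_t=\mu_tI$ for $t\ge t_0$.
By~\eqref{eq:bias}, $v^\top x_t=\xss$ for all $t\ge t_0$, so $\hat v(W)=v$.

For the rest of the proof we assume that $\hat v(W)=v$ on a subset of $\cW$ of positive measure.
We must show that the schedule is uniform up to a reset.

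\subsubsection*{Step 2 (extension to degenerate weights)}
Fix $P_0\in\cW'$ and let $\Pi\doteq\lim_lP_0^l$, a stochastic matrix with equal rows.
Choose $q\ge1$ with $\norm{P_0^q-\Pi}<1/2$.
For every complex $P$ close enough to $P_0$ with $P\one=\one$, the matrix $Z\doteq P^q-\Pi$ satisfies $\norm{Z}\le1/2$ and $Z\one=0$.
Then $Z\Pi=0$, and by induction
\[
P^{ql}=Z^l+\Pi\sum_{m=0}^{l-1}Z^m ,
\]
which has norm at most $3$.
Hence a complex neighborhood of $P_0$, in the coordinates given by the edge weights, lies in some $\mathcal P_C$.
A uniform limit of polynomials on a complex open set is holomorphic, so $F$ is real analytic on $\cW'$.

A real analytic function on a connected open set that vanishes on a set of positive measure vanishes identically~\cite{mityagin}.
Applying this to the entries of $W\mapsto F(P)-\one$ gives $F=\one$ on $\cW'$.
All stochastic matrices lie in $\mathcal P_1$, where $F$ is continuous.
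Thus
\begin{equation}\label{eq:closure}
F(P)=\one\quad\text{for all $P$ in the closure of $\cW'$.}
\end{equation}

\subsubsection*{Step 3 (identities along one edge)}
Let $P$ be stochastic.
By~\eqref{eq:cauchy}, the limits $u_k\doteq\lim_tu_{k,t}$ exist, and $u_k\to\one$ as $k\to\infty$.
Put $h_k\doteq A_ku_{k+1}$, so that
\[
u_k=Ph_k,\qquad h_k=A_kPh_{k+1},\qquad h_k\to\one .
\]
(The $h_k$ are survival probabilities of a killed Markov chain, and form a space-time harmonic function like those in~\cite{iba}.)
Dominated convergence gives $F(P)=u_0+\sum_k\Lambda_ku_{k+1}$.
Since $\Lambda_ku_{k+1}=u_{k+1}-u_k+(P-I)h_k$, we obtain
\begin{equation}\label{eq:Fh}
F(P)-\one=\sum_{k\ge0}(P-I)h_k .
\end{equation}

Write $a^i_k\doteq1-\lambda^i_k$ and $p^i_k\doteq\prod_{l\ge k}a^i_l$.
By summability, $p^i_k$ is nondecreasing in $k$ with limit one.
Fix an edge $(i,j)$ of $\cG'$ and $r\in[0,1)$.
Let $P$ have $P_{ii}=r$ and $P_{ij}=1-r$, and let its other rows be those of the identity.
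This matrix lies in the closure of $\cW'$, and
\[
h^j_k=p^j_k,\qquad h^i_k=a^i_k\big(rh^i_{k+1}+(1-r)p^j_{k+1}\big).
\]
The bounded sequence $\Delta_k\doteq h^j_k-h^i_k$ thus satisfies
\[
\Delta_k=\eta_k+ra^i_k\Delta_{k+1},\qquad\eta_k\doteq(a^j_k-a^i_k)p^j_{k+1}.
\]
Iterating, $\Delta_k=\sum_{n\ge0}r^na^i_k\cdots a^i_{k+n-1}\eta_{k+n}$.
By~\eqref{eq:closure}, row $i$ of~\eqref{eq:Fh} reads $(1-r)\sum_k\Delta_k=0$.
Because $\sum_k|\eta_k|<\infty$, we may exchange the sums over $k$ and $n$.
The result is a power series in $r$ with bounded coefficients that vanishes on $[0,1)$.
Hence, for every edge $(i,j)$ of $\cG'$,
\begin{equation}\label{eq:edge}
\sum_{k\ge0}a^i_k\cdots a^i_{k+n-1}\,\eta_{k+n}=0\qquad\forall\,n\ge0 .
\end{equation}

\subsubsection*{Step 4 (the schedule is eventually uniform)}
Choose $T$ such that $p^i_T>0$ for all $i$.
For an edge $(i,j)$ of $\cG'$, define
\[
w^{ij}_n\doteq p^j_n/p^i_n-1,\qquad n\ge T .
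\]
This sequence tends to zero and satisfies $w^{ij}_n-w^{ij}_{n+1}=\eta_n/p^i_n$.
Since $a^i_k\cdots a^i_{k+n-1}p^i_{k+n}=p^i_k$, for $n\ge T$ we can rewrite~\eqref{eq:edge} as
\[
\sum_{k\ge0}p^i_k\big(w^{ij}_{n+k}-w^{ij}_{n+k+1}\big)=0 .
\]
Let $f^i_0\doteq p^i_0$ and $f^i_k\doteq p^i_k-p^i_{k-1}$ for $k\ge1$.
This is a probability distribution on the nonnegative integers.
On bounded sequences indexed by $n\ge T$, define the operator
\[
(\cT_iy)_n\doteq\sum_{k\ge0}f^i_ky_{n+k}.
\]
Summation by parts, with boundary term $p^i_Kw^{ij}_{n+K+1}\to0$, turns the previous identity into
\begin{equation}\label{eq:kernel}
\cT_iw^{ij}=0 .
\end{equation}
Composing such operators convolves their distributions, so they commute.

As $\cG'$ is strongly connected, it has a closed walk $i_1,\dots,i_m,i_{m+1}=i_1$ that visits every agent.
For each $n\ge T$, the $m$ positive numbers $1+w^{i_li_{l+1}}_n$ have product one.
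By the inequality of arithmetic and geometric means,
\[
y_n\doteq\sum_{l=1}^mw^{i_li_{l+1}}_n\ge0,
\]
with equality only if every summand is zero.
On the other hand, \eqref{eq:kernel} and commutativity show that $\cT_{i_1}\cdots\cT_{i_m}$ annihilates every summand, and hence $y$.
That is,
\[
\sum_{k\ge0}f_ky_{n+k}=0\qquad\forall\,n\ge T,
\]
where $f\doteq f^{i_1}*\cdots*f^{i_m}$ is a probability distribution.
All terms of this sum are nonnegative.
Picking $k_0$ with $f_{k_0}>0$, we conclude that $y_n=0$ for $n\ge T+k_0$.
For those $n$, the number $p^i_n$ does not depend on $i$, and neither does $a^i_n=p^i_n/p^i_{n+1}$.

\subsubsection*{Step 5 (a reset follows the last non-uniform time)}
If $\lambda_t\not\parallel\one$ never occurs, we are done.
Otherwise, Step~4 provides a last such time $L$.
For $n>L$ the number $p^i_n$ does not depend on $i$.
Suppose that no reset follows $L$.
Then $a^i_n>0$ for all $i$ and $n>L$, so by summability the common value $\bar p\doteq p^i_{L+1}$ is positive.

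Some edge $(i,j)$ of $\cG'$ leaves the set of agents that minimize $a_L$, and it satisfies $a^i_L<a^j_L$.
For this edge, put
\[
Q_{k,n}\doteq a^i_k\cdots a^i_{k+n-1}\,p^j_{k+n}.
\]
The summand in~\eqref{eq:edge} equals $Q_{k,n}-Q_{k,n+1}$, and $Q_{k,n}=p^i_k$ whenever $k+n>L$.
Adding up the identities~\eqref{eq:edge} from index $n$ onward, which involves only finitely many nonzero terms, gives
\begin{equation}\label{eq:Q}
\sum_{k\ge0}\big(Q_{k,n}-p^i_k\big)=0\qquad\forall\,n\ge0 .
\end{equation}
Let $s$ be the smallest index in $\{0,\dots,L\}$ with $a^i_s\cdots a^i_{L-1}>0$, and take $n=L-s$.
For $k<s$ we have $p^i_k=0$, so these terms of~\eqref{eq:Q} are nonnegative.
For $k>s$ we have $k+n>L$, so these terms are zero.
The term $k=s$ equals
\[
a^i_s\cdots a^i_{L-1}\,(a^j_L-a^i_L)\,\bar p>0,
\]
which contradicts~\eqref{eq:Q}.
Hence a reset follows $L$, and the schedule is uniform up to a reset.

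\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{3) implies 1)}
In case (a), apply Corollary~\ref{cor:balanced} with $W_t\equiv W$.
In case (b), apply Theorem~\ref{thm:rigid}.

\subsubsection*{1) implies 2)}
The set $\cW\times\R^N$ has positive measure.

\subsubsection*{2) implies 3)}
The pairs $(W,x_0)$ with $x_t\to\xss\one$ form a Borel set.
For each $W$, its section is a linear subspace of $\R^N$, which is either null or the whole space.
By Fubini's theorem, the matrices $W$ for which $x_t\to\xss\one$ for all $x_0$ form a set of positive measure.
If the schedule is non-summable, Corollary~\ref{cor:balanced} applied to any one of them gives (a).
If it is summable, Theorem~\ref{thm:rigid} gives (b).

\end{document}
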